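# Limits to parametric assistance in regression with normal measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In density deconvolution, the data can improve on a parametric guide as soon as the guide's error $\eta$ is of larger order than $n^{-1/2}$. We study how far this result of Delaigle and Hall extends to estimating a regression curve at a point. The measurement errors are normal with known variance $\sigma^2$, the design density is unknown, and only the conditional mean of the response is modelled. Each continuous guide of polynomial growth has an index $\tau$, defined through its continuation to the complex plane. The rate of the density problem is minimax for all $\eta\le1$ if $\sigma\tau<1$, and is unattainable for some $\eta$ if $\sigma\tau>1$. Logistic guides have $\tau=0$, whereas a probit guide with slope $b$ has $\tau=b$. For a broken line whose knot is at distance $d>0$ from the point of estimation, and $\eta=\exp\{-c(\log n)^{1/2}\}$, the density rate holds if $c<\pi d/(2\sigma)$. If $c>\pi d/(2\sigma)$, no estimator improves on the order of the guide's own error. Even when a broken line is correctly specified, its parameters cannot be estimated at a polynomial rate uniformly over the model.

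**Key words:** analytic continuation, deconvolution, errors-in-variables, minimax lower bound, parametric guide, segmented regression.

## 1 Introduction

Nonparametric estimators converge slowly when a variable is measured with normal error. For a curve with $\beta$ derivatives the optimal rate is $(\log n)^{-\beta/2}$, both for densities (Carroll and Hall, 1988) and for regression (Fan and Truong, 1993). Delaigle and Hall (2014) showed that a parametric guide can do much better. If a density and its derivatives are within $\eta$ of those of the guide, and $n\eta^2\to\infty$, their rate under normal errors is $\eta\{\log(n\eta^2)\}^{-\beta/2}$. The analytic form of the guide plays no role.

Guides are also used in error-free regression; see Glad (1998) and Fan, Wu and Feng (2009). Since the unguided rates for densities and for regression coincide, one might expect the guided rates to coincide too. However, the bias correction of Delaigle and Hall (2014) would now involve the design density, which is unknown.

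Related difficulties are familiar in parametric problems. Stefanski (1989) showed that a function of a normal mean must be entire if it is to have an unbiased estimator. Taupin (2001) and Butucea and Taupin (2008) obtained upper bounds for regression parameters that depend on the smoothness of the regression curve, and Hall and Ma (2007) tested polynomial models. Chen, Gu and Kwon (2025) proved that a least squares coefficient on a non-analytic function of the latent variable cannot be estimated at a polynomial rate. We know of no earlier minimax theory for errors-in-variables regression in shrinking neighbourhoods of a guide.

In this paper we give such a theory for pointwise estimation, with normal errors of known variance $\sigma^2$, an unknown design density, and no model for the response beyond its conditional mean. We show that every continuous guide of polynomial growth has a critical noise level. Below it the rate of Delaigle and Hall (2014) holds for all $\eta\le 1$, and above it there are values of $\eta$, of larger order than $n^{-1/2}$, for which ignoring the data is asymptotically minimax.

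The loss can be severe. Above its critical level, a probit guide cannot be improved on until $\eta$ exceeds $n^{-1/2}$ by a power of $n$. For a guide with a knot or a branch point, halving the guide's worst-case error takes at least $\exp\{c\log^2(1/\eta)\}$ observations, against order $\eta^{-2}$ in the density problem. For a spline with one knot we find the exact constant at which the rate changes. We do not settle the critical noise level itself, or find the exact exponent for the probit.

## 2 Model and Methodology

The data are $n$ independent copies $(W_j,Y_j)$ of $(W,Y)$, where
$$W=X+U,\qquad E(Y\mid X)=m(X), \tag{2.1}$$
and $U\sim N(0,\sigma^2)$ is independent of $(X,Y)$, with $\sigma>0$ known. The density $f$ of $X$ is unknown. We estimate $m$ at a fixed point, taken to be $0$, with the help of a guide $m_0$. Throughout, $\phi_g(t)=\int e^{itx}g(x)\,dx$, the density and characteristic function of $U$ are $f_U$ and $\phi_U$, and $z=x+iy$ is a complex variable.

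Without measurement error we could smooth the residuals $Y_j-m_0(X_j)$. In our setting $m_0(X_j)$ need not have an unbiased estimator, so we first multiply the residual by a function $A(X_j)$. This device is due, in parametric problems, to Butucea and Taupin (2008).

Let $A$ and $B$ be real functions with integrable Fourier transforms, such that $A(0)=1$ and $B$ equals or approximates $m_0A$. Let $K$ be a kernel for which $\phi_K$ is smooth, even and nonnegative, equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $K_h=h^{-1}K(\cdot/h)$ and
$$\mathcal L_g(w)=\frac1{2\pi}\int e^{-itw}\,\frac{\phi_g(t)}{\phi_U(t)}\,dt,$$
so that $E\{\mathcal L_g(W)\mid X,Y\}=g(X)$ when the integral converges absolutely. Define
$$\hat S=\frac1n\sum_{j=1}^n\{Y_j\,\mathcal L_{AK_h}(W_j)-\mathcal L_{BK_h}(W_j)\},\qquad \hat f=\frac1n\sum_{j=1}^n\mathcal L_{AK_h}(W_j).$$
With $1/M$ denoting a lower bound for $f(0)$, the multiplier estimator of $m(0)$ is
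$$\hat m=m_0(0)+\hat S/\max(\hat f,1/M). \tag{2.2}$$
The choices of $A$, $B$ and $h$ are given in section 4.

## 3 Theoretical Properties

### 3.1 Class of distributions and benchmark rate

Write $\|g\|_k=\max_{j\le k}\sup_x|g^{(j)}(x)|$. Fix integers $s\ge\beta\ge1$, and let $\eta=\eta(n)\in(0,1]$. Let $\mathcal P(\eta)$ be the class of distributions of $(X,Y)$ such that:

(C1) $\|f\|_s\le M$ and $f(0)\ge1/M$;

(C2) $E(Y^2)\le M$;

(C3) $m=m_0+\psi$, where $\|\psi\|_\beta\le\eta$.

The constant $M$ is fixed, and for the lower bounds it is assumed to be sufficiently large. Define
$$R_n(\eta)=\inf_{\tilde m}\sup_{\mathcal P(\eta)}E|\tilde m-m(0)|,\qquad r_n(\eta)=\eta\,\{\log(2+n\eta^2)\}^{-\beta/2},\qquad T_n=\frac{(\log n)^{1/2}}{\sigma},$$
where the infimum is over all estimators. The rate $r_n(\eta)$ is that of Delaigle and Hall (2014). The estimator $m_0(0)$, which ignores the data, shows that $R_n(\eta)\le\eta$.

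### 3.2 Parametric model

As in the optimality theory of Delaigle and Hall (2014), we take the guide to be a fixed function. Lower bounds then apply to every parametric model that contains it. We assume throughout that $m_0$ is continuous and that $|m_0(x)|\le C(1+|x|)^q$ for an integer $q\ge0$.

The *index* $\tau\in[0,\infty]$ of $m_0$ is the infimum of those $t>0$ for which there are entire functions $A\not\equiv0$ and $B$, real on $\mathbb R$, such that
$$B=m_0A\ \text{ on }\mathbb R,\qquad |A(z)|+|B(z)|\le C\exp(t^2y^2/2)\ \text{ on }\mathbb C. \tag{3.1}$$
Multiplying numerator and denominator by $\exp(-\epsilon z^2)$ shows that a ratio of entire functions of order less than 2 has $\tau=0$. This covers polynomial, rational and logistic guides. A *probit* guide is
$$m_0(x)=a_0+a_1\Phi(a_2+bx),\qquad a_1\ne0,\quad b>0, \tag{3.2}$$
where $\Phi$ is the standard normal distribution function. It has $\tau=b$; see Appendix A.4.

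We call $m_0$ *branched* if it is real analytic on bounded open intervals $I_1$ and $I_2$, possibly equal, and its restrictions to them can be continued, along finite chains of overlapping discs, to two different analytic functions on the same disc. Splines with a true knot, segmented logistic curves, $\arctan x$ and $\log(1+e^x)$ are branched. Such guides have $\tau=\infty$, because $B/A$ is single-valued.

Finally, $m_0$ is a *one-knot spline* if, for some $d>0$ and polynomials $P_1$ and $P_2$,
$$m_0=P_1\text{ on }(-\infty,-d],\qquad m_0=P_2\text{ on }[-d,\infty),\qquad P_1(0)\ne P_2(0). \tag{3.3}$$
Every broken line with its knot at $-d$ is of this form. A knot at $d$ is treated by reflection.

### 3.3 Convergence rates for the multiplier estimator

When $\eta\le n^{-1/2}$, the guide itself attains the rate $r_n(\eta)$. Our first theorem treats larger $\eta$; see Appendix A.1 for a proof.

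**Theorem 1.** *With the choices in section 4, the estimator* (2.2) *satisfies $\sup_{\mathcal P(\eta)}E|\hat m-m(0)|=O\{r_n(\eta)\}$ in each of the following cases:*

*(i) $\sigma\tau<1$ and $\eta\ge n^{-1/2}$;*

*(ii) $1\le\sigma\tau<\infty$ and $\eta\ge n^{-\kappa}$, where $\kappa<1/(2\sigma^2\tau^2)$;*

*(iii) $m_0$ is analytic near $0$ and $\eta\ge\exp(-c_1T_n)$, where $c_1>0$ is sufficiently small;*

*(iv) $m_0$ satisfies* (3.3) *and $\eta\ge\exp(-cT_n)$, where $c<\pi d/2$.*

### 3.4 Optimality

The rate in Theorem 1 cannot be improved, whatever the guide.

**Theorem 2.** *For every guide there is a constant $c>0$ such that $R_n(\eta)\ge c\,r_n(\eta)$.*

The next two theorems are our main results. They show that restrictions on $\eta$ of the kinds imposed in Theorem 1 are needed by all estimators, however large the smoothness $s$ of the design density. Proofs of Theorems 2 to 4 are in Appendices A.2 to A.5.

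**Theorem 3.** *We have $R_n(\eta)/\eta\to1$ in each of the following cases:*

*(i) $\sigma\tau>1$ and $\eta\le k_nn^{-1/2}$, where $k_n\to\infty$ sufficiently slowly;*

*(ii) $m_0$ is given by* (3.2)*, $b\sigma>1$ and $\eta\le n^{-\kappa_0}$, where $\kappa_0$ depends only on $b\sigma$, and satisfies $\kappa_0<1/2$ and $\kappa_0\le C/(b\sigma)^2$ for an absolute constant $C$;*

*(iii) $m_0$ is branched and $\eta\le\exp(-c_2T_n)$, where $c_2$ is sufficiently large.*

**Theorem 4.** *If $m_0$ satisfies* (3.3) *and $\eta\le\exp(-cT_n)$, where $c>\pi d/2$, then $R_n(\eta)\asymp\eta$.*

Since $r_n(\eta)=o(\eta)$ when $n\eta^2\to\infty$, Theorems 1(i), 2 and 3(i) identify $1/\tau$ as the critical noise level. A logistic guide is below it for every $\sigma$. A probit guide, although similar on the real line, is above it once $b\sigma>1$. The density rate then gives way to the rate $\eta$ between two powers of $n$, whose exponents are both of order $(b\sigma)^{-2}$.

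For a branched guide that is analytic near $0$, the change occurs when $\log(1/\eta)\asymp(\log n)^{1/2}$. For a one-knot spline and $\eta=\exp\{-c(\log n)^{1/2}\}$ with $c\ge0$,
$$R_n(\eta)\asymp\begin{cases}\eta\,(\log n)^{-\beta/2}&\text{if }c<\pi d/(2\sigma),\\ \eta&\text{if }c>\pi d/(2\sigma).\end{cases}$$

### 3.5 Correctly specified models

In the theory of Delaigle and Hall (2014), a correct model gives the rate $n^{-1/2}$. For branched regression models no polynomial rate is possible for the parameter, even if the design covers any prescribed interval. See Appendix A.6 for a proof.

**Theorem 5.** *Let $m(\cdot\mid\theta)$, $0\le\theta\le1$, be continuous functions such that $m_0=m(\cdot\mid0)$ is branched and $m(x\mid\theta)-m_0(x)=O(\theta)$ uniformly on compact sets. Fix $r_0>0$, and let $M$ be sufficiently large. Then, for some $C>0$ and all large $n$,*
$$\inf_{\hat\theta}\,\sup E|\hat\theta-\theta|\ge n^{-C/\log\log n}.$$
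*The supremum is over $\theta$ and over distributions that satisfy* (C1) *and* (C2)*, have $f\ge1/M$ on $[-r_0,r_0]$, and have $E(Y\mid X)=m(X\mid\theta)$. If $0<m_0<1$, the bound also holds when $Y$ is required to take values in $\{0,1\}$.*

This applies to the intercept, the slopes and the knot in broken-line regression and in segmented logistic regression.

## 4 Details of implementation

### 4.1 Guides with finite index

Take $A$ and $B$ as in (3.1). If $A$ has a zero of order $j$ at $0$, then $B$ vanishes there to at least that order, and we divide both by $z^j$. We then multiply both by $\exp(-\epsilon z^2)$ and normalise so that $A(0)=1$. For any given $\tau_1>\tau$, this can be done so that $|A|+|B|\le C\exp(-\epsilon x^2+\tau_1^2y^2/2)$. Moving the line of integration to $y=t/\tau_1^2$ gives
$$|\phi_A(t)|+|\phi_B(t)|\le C\exp\{-t^2/(2\tau_1^2)\}. \tag{4.1}$$

In case (i) of Theorem 1 we use this pair, with $\sigma\tau_1<1$ and $h^{-2}=1+\xi\log(2+n\eta^2)$. In case (ii) we choose $\tau_1$ so that $\kappa<1/(2\sigma^2\tau_1^2)$, set $\phi_A$ and $\phi_B$ to zero outside $[-T_n,T_n]$, normalise again, and take $1/h=\xi T_n$. Here and in section 4.3, $\xi>0$ is a small constant.

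### 4.2 Locally analytic guides

In case (iii), choose $r>0$ so that $m_0|_{[-r,r]}$ extends analytically to a neighbourhood of $|z|\le2r$. Put $J=\lfloor rT_n/4\rfloor$, and let $P$ be the Taylor polynomial of $m_0$ at $0$ of degree $J-2$. We take
$$A(x)=\Big\{\frac{\sin(2x/r)}{2x/r}\Big\}^J,\qquad B=PA,\qquad 1/h=T_n/4 .$$

### 4.3 One-knot splines

In case (iv), put $T=(1-2\xi)T_n$ and $J=\lceil T^{5/6}\rceil$, and let $\pi_J(v)$ be the probability density proportional to $(\cosh v)^{-J}$. Define the real function
$$A_0(x)=\int\exp\big[iT\{(x+d)\tanh v-v\,d\}\big]\,\pi_J(v)\,dv, \tag{4.2}$$
which is a tapered form of the classical integral for a Coulomb wave function. We take $A=KA_0/\{K(0)A_0(0)\}$, $B=P_2A$ and $1/h=\xi T_n$.

## A Appendix

Unless they are specified, $c$ and $C$ denote positive constants that do not depend on $n$ or $\eta$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $h\le1$, $A(0)=1$, $\int|\phi_A|\le C$ and $\int_{|t|>1/(4h)}|\phi_A|\le Ch^\beta$. Put*
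$$\varepsilon=\sup_x\frac{|B(x)-m_0(x)A(x)|}{(1+|x|)^q},\qquad V=\frac1h\int(|\phi_A|+|\phi_B|)(t)\,e^{\sigma^2(|t|+1/h)^2/2}\,dt .$$
*Then $\sup_{\mathcal P(\eta)}E|\hat m-m(0)|\le C(\eta h^\beta+\varepsilon+n^{-1/2}V)$.*

*Proof.* For $|t|\le1/(4h)$, the function $K(u)e^{-ithu}$ has integral 1 and all its higher moments vanish. Inserting $A(x)=(2\pi)^{-1}\int e^{-itx}\phi_A(t)\,dt$, and using Taylor's theorem for those $t$, we find that $|\int K_hAg-g(0)|\le Ch^\beta\|g\|_\beta$. Hence $E\hat f=f(0)+O(h^\beta)$ and
$$E\hat S=\int K_hAf\psi+\int K_hf\,(m_0A-B)=f(0)\psi(0)+O(\eta h^\beta+\varepsilon).$$
Both $\mathcal L_{AK_h}$ and $\mathcal L_{BK_h}$ are bounded by $CV$, so by (C2) the standard deviations of $\hat S$ and $\hat f$ are $O(n^{-1/2}V)$. The result follows because
$$|\hat m-m(0)|\le M\{|\hat S-f(0)\psi(0)|+\eta\,|\hat f-f(0)|\}.\qquad\square$$

*Case (i).* The conditions of the lemma follow from (4.1), and $\varepsilon=0$. Since $\sigma\tau_1<1$, we have $V\le C\exp(C/h^2)\le C(2+n\eta^2)^{1/4}$ for small $\xi$. Thus $n^{-1/2}V=O\{r_n(\eta)\}$ when $n\eta^2\ge1$, and $\eta h^\beta\asymp r_n(\eta)$.

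In the other cases $1/h\asymp T_n$, so $\eta h^\beta=O\{r_n(\eta)\}$. It suffices to check the conditions on $\phi_A$ and to show that $\varepsilon+n^{-1/2}V=O(\eta T_n^{-\beta})$.

*Case (ii).* Put $\kappa_1=1/(2\sigma^2\tau_1^2)>\kappa$. By (4.1) the conditions hold, and $\varepsilon\le Cn^{-\kappa_1}$. The function $\sigma^2(t+1/h)^2-t^2/\tau_1^2$ increases on $[0,T_n]$. Therefore $n^{-1/2}V\le CT_n^2\,n^{\xi+\xi^2/2-\kappa_1}$, which is small enough if $\xi$ is small.

*Case (iii).* Here $\phi_A/(2\pi)$ is the density of a sum of $J$ independent uniform variables on $[-2/r,2/r]$, so the conditions follow from Hoeffding's inequality. The $j$th Taylor coefficient of $m_0$ is $O\{(2r)^{-j}\}$. Hence $|m_0-P|\le C2^{-J}$ on $[-r,r]$, while for $|x|>r$,
$$|P(x)|\le C(|x|/r)^{J-2},\qquad |A(x)|\le(2|x|/r)^{-J}.$$
It follows that $\varepsilon\le C2^{-J}$ and $\int|B|\le C$. Both $\phi_A$ and $\phi_B$ vanish outside $[-T_n/2,T_n/2]$, so $V\le CT_n^2n^{9/32}$. Any $c_1<(r\log2)/4$ will do.

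*Case (iv).* Laplace's method gives $\int|v|^3\pi_J=O(J^{-3/2})$, and shows that $\pi_J$ has mass $O(e^{-c'J})$ outside any fixed neighbourhood of $0$, for some $c'>0$. Since $|\tanh v-v|\le|v|^3/3$, we have $A_0(0)=1+O(T^{-1/4})$. The frequencies in (4.2) are $T\tanh v$. Thus the conditions on $\phi_A$ hold, $\int|\phi_B|\le C$, and both transforms vanish outside $[-T-1,T+1]$. This gives $n^{-1/2}V=O(n^{-\xi/4})$.

We have $B=m_0A$ on $[-d,\infty)$. For $x\le-d$, replace $v$ in (4.2) by $v-i\vartheta$, where $0<\vartheta<\pi/2$, as Cauchy's theorem permits. Since $\operatorname{Im}\tanh(v-i\vartheta)\le0$ and $|\cosh(v-i\vartheta)|\ge\cos\vartheta\cosh v$,
$$|A_0(x)|\le(\cos\vartheta)^{-J}e^{-\vartheta Td}.$$
Therefore $\varepsilon\le\exp[-\{(1-2\xi)\vartheta d+o(1)\}T_n]$. It remains to choose $\xi$ and $\vartheta$ so that $(1-2\xi)\vartheta d$ exceeds the constant $c$ of the theorem.

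### A.2 A two-point bound, and proof of Theorem 2

Let $f_0$ be a fixed density with $\|f_0\|_s<\infty$, $f_0(0)>0$ and $\int f_0m_0^2<\infty$, and put $p_0=f_0*f_U$. For real Schwartz functions $\delta$, and functions $F$ of polynomial growth, define
$$[\delta]_p=\max_{j\le s}\sup_x(1+|x|)^p|\delta^{(j)}(x)|,\qquad [F]^*_p=\sup_{[\delta]_p\le1}\Big|\int F\delta\Big|.$$
Let $\mathcal H$ be the Hilbert space of pairs $(g_1,g_2)$ with squared norm $\int(g_1^2+g_2^2)/p_0$. Let $D(\delta,\psi)$ be the norm in $\mathcal H$ of
$$\mathcal T(\delta,\psi)=\big((f_0\delta)*f_U,\ \{f_0(m_0\delta-\psi)\}*f_U\big).$$
It is small when a change $\delta$ in the design imitates a change $\psi$ in the regression curve.

**Lemma 2.** *There is a $c_0>0$ with the following property. Let $[\delta]_q\le c_0$, and let $\psi$ be continuous with $|\psi|\le1$ on the support of $f_0$. Then there are two distributions satisfying* (C1) *and* (C2)*, with design densities at least $f_0/2$ and regression curves $m_0-\psi$ and $m_0+\psi$, under which the laws of $(W,Y)$ have $\chi^2$ divergence at most $CD(\delta,\psi)^2$. The same holds for the curves $m_0$ and $m_0+\psi$.*

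*Proof.* We may assume that $\int f_0\delta=0$. Indeed, $|\int f_0\delta|\le\min(D,[\delta]_q)$ by the Cauchy–Schwarz inequality. Subtracting the appropriate multiple of a fixed bump function therefore changes $D$ and $[\delta]_q$ by at most constant factors.

Given $u$ with $\int f_0u=0$, and a curve $m$, put $v=(1+u)m-m_0$. Let $Q(u,m)$ consist of three components. In the first two, $Y=\pm4$ and $X$ has subdensity $f_0(\frac14+\frac12u\pm\frac18v)$. In the third, $Y=2m_0(X)$ and $X$ has subdensity $f_0/2$. The design density is then $f_0(1+u)$, and the regression curve is $m$.

Use $Q(\delta,m_0-\psi)$ and $Q(-\delta,m_0+\psi)$, or $Q(\delta,m_0)$ and $Q(0,m_0+\psi)$. For small $c_0$, all subdensities are at least $f_0/16$, and (C1) and (C2) hold. The values of $(u,v)$ differ by $2(\delta,m_0\delta-\psi)$ in the first pair, and by half of that in the second. The third components are identical. So the divergence is at most $CD^2$, even if the component is revealed. $\square$

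If $m_0$ and the two curves lie in a fixed compact subset of $(0,1)$ on the support of $f_0$, we can take $Y\in\{0,1\}$ instead. The subdensities are then $f_0(m_0+v)$ and $f_0(1+u-m_0-v)$, and the same bound holds.

Two laws with Kullback–Leibler divergence $\mathcal K$ satisfy $\int\min(dP,dQ)\ge\max\{1-(\mathcal K/2)^{1/2},\frac12e^{-\mathcal K}\}$, and for $n$ observations $\mathcal K\le n\chi^2$ (Tsybakov, 2009, chapter 2). Hence, if $[\delta]_q\le c_0$ and $\|\psi\|_\beta\le\eta$,
$$R_n(\eta)\ge|\psi(0)|\,\max\big\{1-Cn^{1/2}D,\ \tfrac12\exp(-CnD^2)\big\}. \tag{A.1}$$

From here to the end of Appendix A.5, $f_0$ is proportional to $(1+x^2)^{-N}$, where $N=q+1$. Then $p_0\ge c(1+x^2)^{-N}$. Suppose that $g$ is a Schwartz function and $\phi_g=0$ on $[-T,T]$, where $T\ge1$. Plancherel's identity and Leibniz's rule, applied to the first $N$ derivatives of $\phi_g\phi_U$, give
$$\int(g*f_U)^2/p_0\le CT^{2N}e^{-\sigma^2T^2}\int(1+x^2)^Ng^2 . \tag{A.2}$$

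To prove Theorem 2, fix a real Schwartz function $g$ with $g(0)=1$ and $\phi_g=0$ on $[-1,1]$. Take
$$\delta=0,\qquad \psi(x)=c\,\eta T^{-\beta}g(Tx)/f_0(x),\qquad T=1+2\sigma^{-1}\{\log(2+n\eta^2)\}^{1/2}.$$
For small $c$ we have $\|\psi\|_\beta\le\eta$. By (A.2), $nD^2\le C$, and the theorem follows from (A.1).

### A.3 Every improvement on the guide yields a multiplier

The next lemma is a converse to Lemma 1, proved by convex duality in the manner of Donoho and Liu (1991). It gives a quantitative form to the principle that root-$n$ inference needs an estimating function with zero mean given the latent variable; compare Tsiatis and Ma (2004), Chamberlain (2010) and Bonhomme (2012).

**Lemma 3.** *Let $0<\epsilon<1/3$ and $R_n(\eta)\le(1-3\epsilon)\eta$. Then there are entire functions $A$ and $B$, real on $\mathbb R$, such that*
$$\sup_{|x|\le r}|A(x)|\ge1, \tag{A.3}$$
$$|A(z)|+|B(z)|\le C\eta\,n^{1/2}(1+|x|)^N\exp\{y^2/(2\sigma^2)\}, \tag{A.4}$$
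$$[A]_p^*\le C,\qquad [B-m_0A]_p^*\le C\eta . \tag{A.5}$$
*Here $p=q+2N$, $r$ depends only on $\beta$, and $C$ may depend on $\epsilon$.*

*Proof.* Fix a smooth $g$, supported in an interval $[-r,r]$, with $g(0)=\|g\|_\beta=1$. Consider all Schwartz functions $\delta$ and $\chi$ with $[\delta]_q\le c_0$ and $\|\chi\|_\beta\le\epsilon$, and put $\psi=\eta\{(1-\epsilon)g+\chi\}$. Then $\|\psi\|_\beta\le\eta$ and $\psi(0)\ge(1-2\epsilon)\eta$. So (A.1) forces $D(\delta,\psi)\ge cn^{-1/2}$.

The vectors $\mathcal T(\delta,\psi)$ form a convex set. Normalising the point of least norm in its closure, we obtain a unit vector whose inner product with each of them is at least $cn^{-1/2}$. Write it as $(p_0L_B,-p_0L_A)$, so that $\int(L_A^2+L_B^2)p_0=1$. With $A=L_A*f_U$ and $B=L_B*f_U$, Fubini's theorem gives
$$\int f_0(B-m_0A)\delta+\int f_0A\psi\ge cn^{-1/2}. \tag{A.6}$$
Since $|f_U(z)|=f_U(x)e^{y^2/(2\sigma^2)}$, the functions $A$ and $B$ are entire, and
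$$|A(z)|+|B(z)|\le2e^{y^2/(2\sigma^2)}\Big\{\int\frac{f_U(x-w)^2}{p_0(w)}\,dw\Big\}^{1/2}. \tag{A.7}$$
The last factor is at most $C(1+|x|)^N$.

Put $I=\int f_0Ag$. Taking $\delta=\chi=0$ in (A.6) gives $I\ge c/(\eta n^{1/2})$. Taking one of $\delta$ and $\chi$ to be zero, and the other with either sign, gives $|\int f_0A\chi|\le I$ and $|\int f_0(B-m_0A)\delta|\le\eta I$. Dividing $A$ and $B$ by $I$ proves the lemma. $\square$

We also need to turn the weak bounds (A.5) into pointwise ones.

**Lemma 4.** *Let $1\le\rho\le S$ and $p\ge0$. Let $F$ be entire, with $|F(z)|\le G(1+|x|)^p$ for $|y|\le2\rho$. Then, for $|y|\le\rho$,*
$$|F(z)|\le C(1+|x|)^p\big\{[F]_p^*\,S^{s+1}e^{2S|y|}+G\,e^{9\rho^2-S\rho}\big\},$$
*where $C$ depends only on $p$ and $s$.*

*Proof.* Let $\Gamma(w)=e^{-w^2}\sin(Sw)/(\pi w)$, and consider $\int_{\mathbb R}F(v)\Gamma(v-z)\,dv$. Cauchy's estimates on discs of radius $1/S$ give $[\Gamma(\cdot-z)]_p\le C(1+|x|)^pS^{s+1}e^{2S|y|}$. So the integral is bounded by the first term.

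Now move the line of integration to $\operatorname{Im}v=-2\rho$ and split the sine into exponentials. Move the part containing $e^{iS(v-z)}$ to $\operatorname{Im}v=2\rho$, which produces the residue $F(z)$. On both lines $\rho\le|\operatorname{Im}(v-z)|\le3\rho$, so the two remaining integrals are bounded by the second term. $\square$

### A.4 Proof of Theorem 3

If $R_n(\eta)/\eta$ does not tend to 1, then Lemma 3 applies along a subsequence, with a fixed $\epsilon$. We derive a contradiction for large $n$ in that subsequence. The constants $\kappa_0$ and $c_2$ found below do not depend on $\epsilon$.

*Part (i).* Suppose first that $\eta=O(n^{-1/2})$. By (A.4) and Montel's theorem, $A$ and $B$ converge locally uniformly along a further subsequence. By (A.3) and (A.5), the limits satisfy $A\not\equiv0$ and $B=m_0A$ on $\mathbb R$. Multiplying them by $\exp(-\epsilon'z^2)$, with $\epsilon'$ arbitrarily small, shows that $\tau\le1/\sigma$, a contradiction. Hence $\inf_{\eta\le kn^{-1/2}}R_n(\eta)/\eta\to1$ for every fixed $k$, and a diagonal argument gives $k_n$.

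*A preliminary bound.* For parts (ii) and (iii), replace $A$, $B$ and $m_0$ by $A(\sigma\,\cdot)$, $B(\sigma\,\cdot)$ and $m_0(\sigma\,\cdot)$. This gives (A.3)–(A.5) with $\sigma=1$ and new values of $r$ and $C$, and it replaces $b$ by $b\sigma$. So we take $\sigma=1$ and $T_n^2=\log n$.

Apply Lemma 4 to $A$, with $\rho=T_n$, $S=12T_n$ and $G=Cn^{5/2}$. On the real line this gives $|A(x)|\le CT_n^{s+1}(1+|x|)^p$, and hence $[B]^*_{p+q+2}\le CT_n^{s+1}$ by (A.5). The lemma can then be applied to $B$ as well, and we obtain
$$|A(z)|+|B(z)|\le T_n^C(1+|x|)^C\exp(24T_n|y|),\qquad|y|\le T_n. \tag{A.8}$$

*Part (ii).* Now $b>1$. We use two standard properties of $\Phi$. First, integration along a vertical segment gives
$$|m_0(z)|\le C(1+|y|)e^{b^2y^2/2}. \tag{A.9}$$
Second, $1-\Phi(w)\sim(2\pi)^{-1/2}w^{-1}e^{-w^2/2}$ as $|w|\to\infty$, uniformly in closed subsectors of $|\arg w|<3\pi/4$. Therefore
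$$\log|m_0(z)|=\tfrac12b^2(y^2-x^2)+O(|z|)\quad\text{as }|z|\to\infty\text{ with }|x|\le|z|/2. \tag{A.10}$$

Fix $0<\nu\le b^2/2$, and put $\rho=\nu T_n/b^2$. By (A.8) and (A.9), Lemma 4 applies to $B-m_0A$ with $G=T_n^C\exp\{(48+4\nu)T_n\rho\}$. Take $S=(53+4\nu)T_n$. Apart from powers of $T_n$, the two terms in the lemma are, on $|z|\le\rho$, at most $\eta\,n^{2\nu(53+4\nu)/b^2}$ and $n^{-\nu/(2b^2)}$. Thus
$$|B-m_0A|\le1\ \text{ on }|z|\le\rho,\quad\text{if }\eta\le n^{-\kappa}\text{ with }\kappa>2\nu(53+4\nu)/b^2. \tag{A.11}$$

We first show that some $\kappa_0<1/2$ is admissible. Take $\nu=1/500$ and $\eta\le n^{\lambda-1/2}$, where $0<\lambda\le1/4$, so that (A.11) holds. Put $\zeta=(b^2-1)/4$ and $u=\log|A|-2\lambda\log n$. On the disc $|z|\le\rho$, this subharmonic function satisfies:

- $u\le0$ on the real diameter, by (A.8);
- $u\le-\zeta y^2$ on the imaginary diameter, by (A.4), (A.10) and (A.11);
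- $u\le\rho^2/2$ on the circle, by (A.4).

By the maximum principle, in the first quadrant of the disc $u$ is at most the bounded harmonic function
$$\frac2\pi\Big[\zeta\operatorname{Im}\{z^2\log(z/\rho)\}+(\zeta+\tfrac12)\rho^2\arg\frac{\rho^2+z^2}{\rho^2-z^2}\Big].$$
Indeed, this function equals $0$ and $-\zeta y^2$ on the two radii, and is at least $\rho^2/2$ on the arc. The other quadrants are symmetric. Since $|\arg\{(1+w)/(1-w)\}|\le2|w|$ for $|w|<1$, we obtain, for $0<t<1$,
$$u(t\rho e^{i\vartheta})\le t^2\rho^2\{(2\zeta/\pi)\,|\sin2\vartheta|\log t+3\zeta+1\}.$$
On the inner half of a disc, the Poisson kernel is at least $1/3$ of the uniform density. Hence
$$u(z)\le t^2\rho^2\{4\zeta(3\pi^2)^{-1}\log t+3\zeta+1\},\qquad|z|\le t\rho/2 .$$
Choose $t$, depending only on $b$, so that the term in braces is at most $-1$, and take $\lambda=t^2\nu^2/(4b^4)$. Then $|A|\le n^{-2\lambda}$ on $|z|\le t\rho/2$, contradicting (A.3). So $\kappa_0=\frac12-\lambda$ is admissible.

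Next let $\nu=1100$ and $b^2\ge2\nu$, and suppose that $\eta\le n^{-\kappa}$ with $\kappa=3\nu(53+4\nu)/b^2$. On the third of the circle $|z|=\rho$ where $|x|\le\rho/2$, (A.10) gives $\log|m_0|\ge b^2\rho^2/5$. We use $|A|\le(|B|+1)/|m_0|$ there, and (A.8) on the whole circle. The Poisson inequality gives, for $|z|\le\rho/2$,
$$\log|A(z)|\le24T_n\rho-b^2\rho^2/45+O(\log T_n)=(24-\nu/45)T_n\rho+O(\log T_n)\to-\infty .$$
This again contradicts (A.3). Taking the smaller of the two admissible exponents gives $\kappa_0\le C/b^2$. For $b^2<2\nu$ that bound follows from $\kappa_0<1/2$.

We can now verify that the probit guide has $\tau=b$. By (A.9), $\tau\le b$. If $\tau<b$, then Theorem 1(i) and the result just proved would contradict each other for any $\sigma$ with $\sigma\tau<1<\sigma b$.

*Part (iii).* The following lemma adapts the idea, due to Gonchar (1972), that rapid rational approximation forces single-valuedness. Write $\Lambda(r)=\max_{|z|\le r}\max(|A|,|B|)$.

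**Lemma 5.** *Let $m_0$ be branched and $r>0$. There are $r'>r$, $\vartheta\in(0,1)$ and $C$ with the following property. If $A$ and $B$ are entire, and $|\int(B-m_0A)\delta|\le\varepsilon\|\delta\|_s$ for all smooth $\delta$ supported in $I_1\cup I_2$, then $\Lambda(r)\le C\varepsilon^\vartheta\Lambda(r')^{1-\vartheta}$.*

*Proof.* Shrink the discs in the two chains slightly, so that the continuations are bounded, and take $r'>r$ so that all the discs lie in $|z|<r'$. By homogeneity we may assume that $\Lambda(r')=1$, and then that $\varepsilon$ is small.

Near a fixed segment of $I_j$ inside the first disc of its chain, $B-m_0A$ has a bounded derivative. Testing against a mollifier of width $\xi$ shows that $|B-m_0A|\le C(\varepsilon\xi^{-s-1}+\xi)$ on the segment. We take $\xi=\varepsilon^{1/(s+2)}$.

We now use the two-constants theorem (Ransford, 1995, chapter 4) in the following form. If an analytic function is bounded by 1 on a disc, and by $\varepsilon$ on a fixed segment in it, then it is bounded by a fixed positive power of $\varepsilon$ on each compact subset. Let $g_1\not\equiv g_2$ be the two continuations. Applying the theorem along both chains gives $|B-g_jA|\le C\varepsilon^{\vartheta'}$, for $j=1,2$ and some $\vartheta'>0$, on a small disc where $|g_1-g_2|\ge c$. Hence $|A|+|B|\le C\varepsilon^{\vartheta'}$ there. One more application, in $|z|<r'$, completes the proof. $\square$

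By (A.3), (A.5), (A.8) and Lemma 5, we have $1\le C\eta^\vartheta\exp(25r'T_n)$. This is false for large $n$ if $\eta\le\exp(-c_2T_n)$ and $c_2>25r'/\vartheta$.

### A.5 Proof of Theorem 4

We construct a change of design that contains only high frequencies, but coincides with a fixed bump near $0$. Choose $d'>0$ and $\xi>0$ so small that $(1+\xi)\pi(d+d')/2$ is less than the constant $c$ of the theorem, and put $T=(1+\xi)T_n$. On the plane cut along the rays $(-\infty,-d]$ and $[d',\infty)$ define, using principal branches,
$$\omega(z)=\int_{-d}^z\Big(\frac{d'-v}{v+d}\Big)^{1/2}dv,\qquad \gamma(z)=\{(z+d)(d'-z)\}^{1/4},\qquad w=\exp(-\gamma-1/\gamma).$$
Conformal maps such as $\omega$ are classical in extremal problems for entire functions; see for example Eremenko and Yuditskii (2007).

On $[-d,d']$, the function $\omega$ increases from $0$ to $\omega^*=\pi(d+d')/2$. Its derivative is purely imaginary on both sides of the rays, so $\operatorname{Re}\omega=0$ on the left ray and $\operatorname{Re}\omega=\omega^*$ on the right ray. In the upper half-plane, $\omega(z)=-iz+\frac12i(d+d')\log z+O(1)$ at infinity. By conjugate symmetry, $\operatorname{Re}\omega=|y|+O(1)$ throughout. Since $|\arg\gamma|\le\pi/4$, the function $w$ and its derivatives vanish faster than any power at $-d$, $d'$ and $\infty$.

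Fix a real smooth $g$ with compact support in $(-d,d')$ and $g(0)=1$. Let $\omega_1<\omega^*$ be the maximum of $\omega$ on that support, and set
$$H(z)=\frac{w(z)e^{-T\omega(z)}}{2\pi i}\int\frac{g(v)\,e^{T\omega(v)}}{w(v)\,(v-z)}\,dv,\qquad\Delta(x)=H(x+i0)-H(x-i0).$$
Then $\Delta$ is real, and $\Delta=g$ on $(-d,d')$ by the Plemelj formula. It is a Schwartz function, vanishing to infinite order at $-d$ and $d'$. For all $j$ and $p$,
$$(1+|x|)^p|\Delta^{(j)}(x)|\le\begin{cases}CT^je^{T\omega_1}&\text{if }x\le-d,\\ CT^je^{-T(\omega^*-\omega_1)}\le C&\text{if }x\ge d'.\end{cases} \tag{A.12}$$
Moreover, $e^{T|y|}H(z)$ decays faster than any power of $|z|$. Closing the contours in the upper and lower half-planes shows that $\int e^{itx}H(x\pm i0)\,dx=0$ for $|t|\le T$. Hence $\phi_\Delta$, and with it $\phi_{P_1\Delta}$, vanishes on $[-T,T]$.

For a small constant $c'>0$, take
$$\delta=c'\eta\,\Delta/f_0,\qquad\psi=c'\eta\,(P_2-P_1)\,\Delta\,1_{(-d,\infty)}/f_0 .$$
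By (A.12) and (3.3), $\|\psi\|_\beta\le\eta$ and $|\psi(0)|\asymp\eta$. Also $[\delta]_q\le C\eta T^se^{T\omega_1}\to0$, by the choice of $d'$ and $\xi$. Finally, $f_0\delta=c'\eta\Delta$ and $f_0(m_0\delta-\psi)=c'\eta P_1\Delta$. Therefore (A.2) gives
$$nD^2\le CT^{2N}n^{1-(1+\xi)^2}\,\eta^2e^{2T\omega_1}\to0,$$
and the theorem follows from (A.1).

### A.6 Proof of Theorem 5

Now let $f_0$ be a smooth density, supported in an interval $[-r,r]$ and positive on the closure of $[-r_0,r_0]\cup I_1\cup I_2$. Put $\eta=n^{-C_*/\log\log n}$ and $\psi=m(\cdot\mid\eta)-m_0$, so that $|\psi|\le C\eta$ on $[-r,r]$. Suppose that the minimax risk is at most $\eta/4$, and that $n$ is large.

Apply Lemma 2 to the curves $m_0$ and $m_0+\psi$, using its binary version if $Y$ is required to be binary. As at (A.1), the risk is at least $\frac12\eta(1-Cn^{1/2}D)$. Hence $D(\delta,\psi)\ge cn^{-1/2}$ whenever $[\delta]_q\le c_0$. The separation argument of Lemma 3, with $\psi$ held fixed, gives entire functions $A$ and $B$ satisfying (A.6) and (A.7). Since $p_0(w)\ge c\exp\{-(|w|+1)^2/(2\sigma^2)\}$, the bound (A.7) is at most $C\exp(C|z|^2)$.

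Divide $A$ and $B$ by $\eta^{-1}\int f_0A\psi$, which is at least $cn^{-1/2}$. Then
$$\Lambda(r)\ge c,\qquad\Lambda(T_n)\le n^C,$$
and the hypothesis of Lemma 5 holds with $\varepsilon=C\eta$. By Hadamard's three circles theorem,
$$\log\frac{\Lambda(r')}{\Lambda(r)}\le\frac{\log(r'/r)}{\log(T_n/r)}\,\log\frac{\Lambda(T_n)}{\Lambda(r)}\le\frac{C\log n}{\log\log n}.$$
Substituting this in Lemma 5 gives $c\le\Lambda(r)^\vartheta\le C\eta^\vartheta n^{C/\log\log n}$, with constants that do not depend on $C_*$. This is false for large $n$ if $C_*$ is large. So the risk exceeds $\eta/4$, which proves the theorem.

### A.7 Discussion of conditions

The obstruction comes from the unknown design. If $f$ is known, we can take $A=1$ and replace the term involving $B$ in $\hat S$ by $\int K_hm_0f$. This is the bias correction of Delaigle and Hall (2014), and the proof of Theorem 1(i) then gives the rate $r_n(\eta)$ for every guide.

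The proofs of Theorems 2 to 4 use designs with polynomial tails, which (C1) permits. The rates and thresholds may differ if the design is known to have light tails. Theorem 5 uses only compactly supported designs.

As in Fan and Truong (1993), the conditional law of $Y$ may vary with $X$, and we make no claim for the narrower model in which $Y-m(X)$ is independent of $X$. The three-component laws in Lemma 2 are needed only to cover general guides. If $m_0$ takes values in a compact subset of $(0,1)$ and $\eta$ is sufficiently small, the binary version of that lemma shows that Theorems 2 and 3 hold for binary responses.
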